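# Remember the Rewiring: When Reactive Reinforcement Learning Is Efficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Under hard state aggregation, $q_\star$-realizability guarantees both that Q-learning converges and that a near-optimal policy can be learned from polynomially many episodes. Eberhard, Vernade and Muehlebach (2026) recovered the first guarantee under the weaker assumption of *rewire-robustness*. We show that the second cannot be recovered. With $S$ features and $A$ actions, rewire-robust environments can require $\Omega(A^{S-2})$ episodes, nearly the cost of trying every reactive policy. Even layered finite-horizon ones can require superpolynomially many.

We then identify a version of the assumption that does give efficient learning. Rewire-robustness compares memoryless policies in memoryless rewirings. Giving memory to either side alone leaves a hard class. If both have memory, a near-optimal reactive policy can be learned in polynomial time, without resets, action gaps, coverage, or any dependence on the number of hidden states. This class contains both the $q_\star$-realizable and the quasi-Markov environments.

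## 1 Introduction

A reinforcement learning agent rarely sees the state of its environment. In the simplest model of this situation, states are grouped into *features*, and the agent seeks a *reactive* policy, which acts on the current feature alone. The problem is intractable in general (Littman, 1994; Krishnamurthy et al., 2016). The usual remedy is $q_\star$-realizability: optimal action values depend only on the feature. It makes Q-learning converge to an optimal policy (Majeed and Hutter, 2018), and it permits learning from polynomially many episodes (Dong et al., 2019).

Eberhard et al. (2026) call an environment rewire-robust if changing the hidden states through which features are entered never makes a suboptimal reactive policy optimal. They prove that their Committed Q-learning algorithm converges to an optimal reactive policy in such environments. The result is asymptotic. Can rewire-robustness also replace realizability as a condition for *efficient* learning?

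There is reason to hope so. The standard hard instance is a combination lock, in which a hidden bit records whether all actions so far matched a secret key. It is not rewire-robust, because a rewiring can change the key.

Consider, however, a corridor that must be walked twice. On the way in, mistakes are recorded silently, and only an agent that made none may turn around. On the way out, each door opens only to the correct action. The way out makes the key optimal in every rewiring, while the way in keeps the learner from ever seeing this. We obtain an exponential lower bound from this example. A second, more delicate construction shows that the problem remains hard when no feature can be visited twice.

The first construction relies on competing policies having no memory, and the second on rewirings having none. Removing both restrictions makes learning polynomial. The key observation is that a single departure from the optimal policy then forfeits all value beyond a guaranteed baseline. A trajectory that keeps up with this baseline, and reaches a feature where more is attainable, must therefore have followed the optimal policy. The learner can copy its own trajectories of this kind.

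## 2 Preliminaries

We use the model of Eberhard et al. (2026). An environment $\mathcal E$ has a finite state space $\mathcal X$, a terminal state, a finite action set $\mathcal U$, an initial distribution $p_0$ and a transition kernel $T(\cdot\mid x,u)$. Every state is reachable. The agent observes only the feature $\varphi(x)\in\mathcal Z$, or $z^\bot$ at termination. A transition that arrives at feature $z$ pays $r(z)\in[-1,1]$, with $r(z^\bot)=0$. The agent has a finite set $\Omega$ of *options*, which are distributions over actions. We write $S=|\mathcal Z|$ and $A=|\Omega|$.

A *visit* is a maximal run of consecutive steps in one feature. Visit $t=0,1,\dots$ has feature $z_t$, and $\rho_t$ is the total reward of the transitions made from its states. A *committed* policy chooses an option $\omega_t$ at the start of visit $t$ and keeps it until the visit ends. Its choice may depend on the history $h_t$ of features and options. It is *reactive* if $\omega_t=\pi(z_t)$. The expected return is $J(\pi)$.

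The *entrance set* $C_z$ consists of the probability vectors in the linear span of the restrictions to $\varphi^{-1}(z)$ of $p_0$ and of all $T(\cdot\mid x,u)$ with $\varphi(x)\ne z$. It is a polytope. The environment is *quasi-Markov* if every $C_z$ is a point.

A *rewiring* keeps the law of the first feature, the law of the next feature given the state and action, and all transitions inside a feature. When a feature $z$ is entered, it draws the state from an element of $C_z$ that may depend on the previous state and action. The environment is *rewire-robust* if every optimal reactive policy of every rewiring is optimal in $\mathcal E$. These definitions are those of Eberhard et al.

A learner knows $\mathcal Z,\Omega,r$ and the bound $H$ below. It runs episodes from $p_0$ and returns a reactive policy. It is *$(\varepsilon,\delta)$-correct* on a class if, in every member, its output is within $\varepsilon$ of the best reactive policy with probability at least $1-\delta$. In the lower bounds, $\Omega$ is the set of pure actions and the learner may explore arbitrarily.

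**Notation.** Functions $v$ on $\mathcal Z$ are extended by $v(z^\bot)=0$. For a nonnegative measure $\nu$ on the states of one feature, $|\nu|$ is its mass, and
$$Q_v(\nu,\omega)=\sum_x\nu(x)\,\mathbb E[\rho_t+v(z_{t+1})\mid \text{visit $t$ starts in }x,\ \omega_t=\omega].$$

## 3 Main results

In a *rewiring with memory*, the element of $C_z$ may depend on all earlier states, actions and options. The environment itself is one such rewiring.

**Assumption 3.1.** There is an integer $H$ such that, in every rewiring with memory, from every state and under every policy, the expected number of steps until termination is at most $H$.

This holds if every step terminates with probability at least $1/H$, which covers discounting. It also holds if the features form $H$ successive layers, each occupied for one step.

**Definition 3.2.** Let $\Pi$ be a class of policies and $\mathcal W$ a class of rewirings. An environment is *robust for $\Pi$ against $\mathcal W$* if a single reactive policy $\pi_\star$ is optimal within $\Pi$ in every member of $\mathcal W$. It is *strongly rewire-robust* if it is robust for committed policies against rewirings with memory.

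Robustness for reactive policies against ordinary rewirings differs from rewire-robustness only in the treatment of ties. Our hard instances satisfy both definitions.

**Theorem 3.3.** *Consider environments satisfying Assumption 3.1.*

**(a)** *For all $S\ge4$ and $A\ge2$, there is a family of rewire-robust environments, with $H=4S$ and at most three states per feature, on which every $(1/8,1/3)$-correct learner needs at least $(A^{S-2}-2)/3$ episodes. Each member is robust for reactive policies against rewirings with memory.*

**(b)** *For infinitely many $n$, there is a family of rewire-robust environments, with $S,A\le n$, with $H=O(\log^4 n)$ layers and at most two states per feature, on which every $(1/8,1/3)$-correct learner needs $n^{\Omega(\log n/\log\log n)}$ episodes. Each member is robust for committed policies against ordinary rewirings.*

**(c)** *For $\varepsilon,\delta\in(0,1)$, Algorithm 2 is $(\varepsilon,\delta)$-correct on all strongly rewire-robust environments. Its number of episodes and its expected running time are polynomial in $S,A,H,1/\varepsilon$ and $\log(1/\delta)$.*

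*Proof.* See Section 4 for (a) and (b), and Section 6 for (c). ∎

Thus exactly one of the four notions of robustness gives polynomial sample complexity.

| $\pi_\star$ is optimal among | in all ordinary rewirings | in all rewirings with memory |
|---|---|---|
| reactive policies | exponential | exponential |
| committed policies | superpolynomial | **polynomial** |

Part (a) is nearly tight. With no robustness assumption at all, it suffices to evaluate each of the $A^S$ reactive policies on $O(H^2S\log A)$ episodes.

## 4 Hard rewire-robust environments

### 4.1 A corridor that is walked twice

Let $n=S-2$ and fix a key $\kappa\in\mathcal U^n$. The features are doors $1,\dots,n$ with reward $0$, a goal with reward $1$, and a pit with reward $-1$. The goal and the pit lead to termination. Door $i$ has the states $(i,\mathrm{in})$, $(i,\mathrm{lost})$ and, if $i<n$, $(i,\mathrm{out})$. An episode starts in $(1,\mathrm{in})$ with probability $1/2$, and otherwise in $(i,\mathrm{lost})$ for a uniform $i$.

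Each step terminates with probability $1/H$. Failing that, a wrong action $u\neq\kappa_i$ at door $i$ leads to the pit with probability $\xi=A^{-n}/n$. In all remaining cases the transition is as follows.

| State | Action $\kappa_i$ | Wrong action |
|---|---|---|
| $(i,\mathrm{in})$ | $(i+1,\mathrm{in})$ | $(i+1,\mathrm{lost})$ |
| $(i,\mathrm{lost})$ | $(i+1,\mathrm{lost})$ | $(i+1,\mathrm{lost})$ |
| $(i,\mathrm{out})$ | $(i-1,\mathrm{out})$ | termination |

Here $(n+1,\mathrm{in})$ means $(n-1,\mathrm{out})$, $(n+1,\mathrm{lost})$ means termination, and $(0,\mathrm{out})$ is the goal. Let $\pi_\kappa$ play $\kappa_i$ at door $i$.

**Lemma 4.1.** *In every rewiring with memory, the optimal reactive policies are exactly those that agree with $\pi_\kappa$ at all doors.*

*Proof.* Let $\pi$ be wrong at some door. It plays a wrong action with positive probability, because every door can be the first feature. Couple $\pi$ and $\pi_\kappa$ until this first happens, say at door $i$.

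In every rewiring, the only way to get below door $i$ is to play $\kappa_i$ there. Since $\pi$ is reactive, it can no longer reach the goal, and its expected remaining return is at most $-\xi(1-1/H)<0$. The policy $\pi_\kappa$ never enters the pit, so its remaining return is nonnegative. Actions at the goal and the pit have no effect. ∎

*Proof of Theorem 3.3(a).* Lemma 4.1 gives both robustness claims. In the original environment,
$$J(\pi_\kappa)=\tfrac12(1-1/H)^{2n-1}\ge\tfrac14,$$
while every reactive policy that is wrong at some door has $J\le0$. A correct learner must therefore identify $\kappa$.

Let $\mathcal E_0$ have the same initial feature law and the same termination rate $1/H$, but let every action move to the next door, with termination after door $n$. Couple the learner's runs in the two environments. They agree until it falls into the pit or plays the whole key in one episode.

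The run in $\mathcal E_0$ is independent of $\kappa$. In $N$ episodes it tries at most $N$ keys, and it outputs one more. For uniform $\kappa$, the success probability is thus at most
$$(N+1)A^{-n}+Nn\xi=(2N+1)A^{-n}.$$
This must be at least $2/3$. ∎

### 4.2 A layered lock

Without revisits, a rewiring can always hand the favorable hidden state to a policy that made a mistake. We counter this with visible spot checks. They catch almost every mistake, but the learner cannot tell which outcomes count as passing.

Let $k$ be large, let $L=k^3$ and $\gamma=1/(2L)$, and let $m$ be a prime between $32k^8$ and $64k^8$. The actions are the $m^k$ polynomials of degree less than $k$ over $\mathbb F_m$. A key is a tuple $\kappa=(\kappa_1,\dots,\kappa_k)$ of actions.

An *entry* is a triple $(j,s,c)\in[k]\times\mathbb F_m^2$, and it is *true* if $\kappa_j(s)=c$. A *record* has one entry for each slot $j$, and it is true if all its entries are. In a *probe of slot $j$*, the agent plays an action $a$. The environment then draws $s$ uniformly and displays $(j,s,a(s))$. A wrong action $a\ne\kappa_j$ yields a true entry with probability at most $k/m$.

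An episode starts by drawing a slot uniformly and probing it, which gives an entry $e$. Each of the rounds $i=0,\dots,L-1$ then proceeds as follows.

1. **Skip.** With probability $1/2$, go to the next round with the same $e$.
2. **Complete.** Otherwise, probe the other $k-1$ slots to extend $e$ to a record $R$. The resulting feature is $(i,R)$. It does not show which entry was $e$.
3. **Test.** Probe all $k$ slots to obtain a second record $R'$. A hidden bit is $1$ as long as all actions in this test have been correct.
4. **Gate.** If the bit is $1$ and both records are true, continue. Otherwise continue with probability $\gamma$ and terminate with probability $1-\gamma$. The next round starts with a uniformly chosen entry of $R'$, and everything else is forgotten.

After the last round, a true entry leads to a goal with reward $1$, and a false entry to termination. There are no other rewards. To break ties, every wrong action at a probe also terminates the episode with probability $\xi=m^{-k^2}/H$.

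A feature consists of the round, the position within it, and the entries currently held. Only the bit is hidden, and unreachable states are deleted. Padding skipped rounds with idle steps gives $H=O(k^4)$ layers. For large $k$, there are at most $n=m^{5k}$ features. The policy $\pi_\kappa$ that plays $\kappa_j$ at every probe of slot $j$ has return $1$.

Fix any ordinary rewiring. It can only change the hidden bit during tests. Let $v_i(e)$ be the value of $\pi_\kappa$ in this rewiring at the start of round $i$, with $v_L(e)=[e\text{ is true}]$. Let $M_i$ be the average of $v_i$ over true entries.

**Lemma 4.2.** *For every $i$ we have $M_i>0$, and the following hold.*

1. *The average of $v_i$ over the true entries of any one slot is $M_i$.*
2. *All false entries have the same value $B_i\le M_i/2$.*
3. *Every entry satisfies $B_i\le v_i(e)\le(L+1)M_i$.*

*Proof.* Under $\pi_\kappa$, the record $R'$ is uniform among true records, whatever happens to the bit. The value at feature $(i,R)$ is therefore $\gamma M_{i+1}+d_i(R)$, where $0\le d_i(R)\le(1-\gamma)M_{i+1}$ and $d_i(R)=0$ for false $R$. This value depends only on $(i,R)$, since the feature has one state and the rewiring has no memory. Hence
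$$v_i(e)=\tfrac12v_{i+1}(e)+\tfrac12\gamma M_{i+1}+\tfrac12\mathbb E[d_i(R)\mid e].$$

A uniform true entry of any fixed slot is completed to a uniform true record. This gives the first claim by backward induction. A false entry is completed to a false record, so false entries share a value $B_i$, and no entry has a smaller one. Finally, $M_i\ge M_{i+1}/2$, and so
$$\frac{B_i}{M_i}\le\frac{B_{i+1}}{M_{i+1}}+\gamma,\qquad \frac{v_i(e)}{M_i}\le\frac{v_{i+1}(e)}{M_{i+1}}+1 .$$
The bounds follow from $B_L=0$, $M_L=1$ and $\gamma L=1/2$. ∎

**Lemma 4.3.** *In every ordinary rewiring, at every state where a probe is made, playing a wrong action and then following $\pi_\kappa$ is strictly worse than following $\pi_\kappa$.*

*Proof.* Consider first the initial probe or a completion probe, and couple the evaluation points. The wrong action produces either the same entry or record as the correct one, or a false one. False entries and records have the smallest value. The value of the correct action is positive, so $\xi$ makes the inequality strict.

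Now consider the probe of slot $j$ in the test of round $i$. Write $M=M_{i+1}$, and let $f(R')$ be the average of $v_{i+1}$ over the entries of $R'$. Let $f^+$ and $f^-$ be its expectations after the correct and the wrong action, ignoring termination by $\xi$. Put $\eta=(L+1)k/m$. Our choice of $m$ gives $\eta\le\gamma/(8k)$.

Only slot $j$ differs between $f^+$ and $f^-$, so Lemma 4.2 gives
$$f^+-f^-\ge\frac1k\Bigl(M-\frac M2-\eta M\Bigr)\ge\frac{M}{4k}.$$
The correct action has value at least $\gamma f^+$. After the wrong action, $R'$ is true with probability at most $k/m$. Whatever the rewiring does to the bit, the wrong action therefore has value at most $\gamma f^-+\eta M$. The difference is at least $\gamma M/(8k)>0$. ∎

*Proof of Theorem 3.3(b).* Actions outside probes have no effect, even in a rewiring, because the next feature then has a single state. By Lemma 4.3 and backward induction, $\pi_\kappa$ is optimal among all policies in every ordinary rewiring. Moreover, an optimal reactive policy of a rewiring must agree with $\pi_\kappa$ at every probe that $\pi_\kappa$ reaches. Since $\gamma>0$, these features are the same in all rewirings. Such a policy is thus optimal in $\mathcal E$, which proves both robustness claims.

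Let $\mathcal E_0$ be the environment in which every gate continues with probability $\gamma$, $\xi$ is zero, and the goal is never reached. It does not depend on $\kappa$. Couple the learner's runs in $\mathcal E_0$ and in $\mathcal E$, with $\kappa$ uniform. They can separate in an episode only in three ways.

- The run in $\mathcal E_0$ plays $\kappa$ in a test. This has probability at most $Lm^{-k^2}$.
- It survives all rounds. This has probability $((1+\gamma)/2)^L\le m^{-k^2}$ for large $k$.
- A termination by $\xi$ occurs. This has probability at most $m^{-k^2}$.

After $N$ episodes, run the output $\hat\pi$ once more. It earns a reward only if the runs have separated, so
$$\mathbb E J(\hat\pi)\le(N+1)(L+2)m^{-k^2}.$$
Correctness requires $\mathbb EJ(\hat\pi)\ge1/2$. The claim follows from $m^{k^2}=n^{k/5}$ and $k=\Theta(\log n/\log\log n)$. ∎

## 5 Strongly rewire-robust environments

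Fix a reactive policy $\pi_\star$, and define
$$V^-(z)=\min_{\sigma\in C_z}Q_{V^-}(\sigma,\pi_\star(z)),\qquad V^+(z)=\max_{\sigma\in C_z,\ \omega\in\Omega}Q_{V^+}(\sigma,\omega).$$
Define $V^{\min}$ like $V^+$, with a minimum in place of the maximum.

The extrema are attained at vertices of $C_z$, so these are Bellman equations of finite stochastic shortest path problems. All their policies terminate, by Assumption 3.1. Each equation therefore has a unique solution, which is the value of its greedy policy (Bertsekas, 2012, Chapter 3). The three solutions lie in $[-H,H]$.

In any rewiring with memory, let $\sigma_t$ be the law of the first state of visit $t$ given $h_t$. It is a function of $h_t$ that does not depend on the committed policy, and $\sigma_t\in C_{z_t}$ by convexity. Moreover,
$$\mathbb E[\rho_t+v(z_{t+1})\mid h_t,\omega_t]=Q_v(\sigma_t,\omega_t).$$
By telescoping, the expected return after $h_t$ is at most $V^+(z_t)$ for every committed policy, and at least $V^-(z_t)$ for $\pi_\star$.

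Let $\mathcal Z_\star$ be the set of features that $\pi_\star$ reaches with positive probability in some rewiring with memory. From $z\in\mathcal Z_\star$ and any $\sigma\in C_z$, the option $\pi_\star(z)$ leads only to $\mathcal Z_\star\cup\{z^\bot\}$.

**Lemma 5.1.** *The policy $\pi_\star$ witnesses strong rewire-robustness if and only if*
$$Q_{V^+}(\sigma,\omega)\le Q_{V^-}(\sigma,\pi_\star(z))\quad\text{for all }z\in\mathcal Z_\star,\ \sigma\in C_z,\ \omega\ne\pi_\star(z).\tag{1}$$

*Proof.* Suppose (1) holds. In any rewiring with memory, a committed policy first departs from $\pi_\star$ at a feature of $\mathcal Z_\star$. From there it earns at most the left side of (1), with $\sigma=\sigma_t$, while $\pi_\star$ earns at least the right side.

Conversely, fix $z,\sigma,\omega$ and a rewiring in which $\pi_\star$ reaches $z$. Modify it to use $\sigma$ at the first visit to $z$. Afterwards, let it use the minimizing entrances of $V^-$ if $\pi_\star(z)$ was chosen at that visit, and the maximizing entrances of $V^+$ otherwise. Compare $\pi_\star$ with the policy that follows it up to that visit, plays $\omega$, and then plays the maximizing options of $V^+$. Optimality of $\pi_\star$ gives (1). ∎

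**Proposition 5.2.** *Under Assumption 3.1, quasi-Markov environments are strongly rewire-robust. So are $q_\star$-realizable environments, provided $\Omega$ contains the pure actions.*

*Proof.* In the first case each $C_z$ is a point, so a policy $\pi_\star$ that is greedy for $V^+$ has $V^-=V^+$. In the second, the optimal value function $v_\star$ and a greedy policy $\pi_\star$ depend only on the feature. Then $Q_{v_\star}(\sigma,\omega)\le v_\star(z)$ for $\sigma\in C_z$, with equality for $\omega=\pi_\star(z)$. Hence $V^-=V^+=v_\star$. In both cases (1) follows. ∎

The class goes well beyond the case $V^-=V^+$. Suppose rewards are nonnegative and any departure from $\pi_\star$ rules out further reward in every rewiring with memory. Then (1) holds for arbitrary hidden dynamics along $\pi_\star$. One rarely used entrance that leads to termination can make $V^-$ vanish at the start while $J(\pi_\star)$ stays close to $1$. Securing the worst-case value is therefore not enough.

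## 6 Proof of Theorem 3.3(c)

Set
$$\lambda=\frac{\varepsilon}{21S^4H^2},\qquad \alpha=\frac{\lambda^3}{3S},\qquad\beta=\frac{\alpha}{11S}.$$
We prove slightly more than claimed: the output satisfies $J(\hat\pi)\ge J(\pi_\star)-\varepsilon$ even if (1) is violated by up to $\beta/H$.

### 6.1 Auditing a baseline

The learner keeps sets $\Omega(z)$ of *allowed* options, initially $\Omega$, and a table $q(z,\omega)$, initially $H$. Its baseline is $\theta(z)=\max_{\omega\in\Omega(z)}q(z,\omega)$, and $\bar\pi$ is a greedy policy. For the analysis, call $u=V^+-\theta$ the *upside*.

Take a reactive policy $\pi$ and a rule that marks certain visits to $z$ on the basis of $h_t$. They define a *flow*
$$\nu=\mathbb E_\pi\sum_{t\text{ marked}}\sigma_t .$$
It is a nonnegative multiple of an element of $C_z$, with $|\nu|\le H$. Its *residual* under $\omega$ is
$$\Delta(\nu,\omega)=Q_\theta(\nu,\omega)-|\nu|\theta(z).$$

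Suppose that, from each marked history, we play $\omega$ and then follow $\bar\pi$. The later visits to a feature $y$ define in the same way a flow $\mu_{\omega,y}$, of mass at most $H^2$. Put $b(\omega,y)=\Delta(\mu_{\omega,y},\bar\pi(y))$. Telescoping the return of this continuation gives
$$Q_\theta(\nu,\omega)+\sum_y b(\omega,y)\le Q_{V^+}(\nu,\omega).\tag{2}$$

> **Algorithm 1: Audit of a flow $\nu$ at $z$**
>
> 1. For all $\omega\in\Omega(z)$ and $y\in\mathcal Z$, compute estimates $\hat\Delta(\nu,\omega)$ and $\hat b(\omega,y)$ with accuracy $\beta$.
> 2. If some $\hat b(\omega,y)<-2\beta$, lower $q(y,\bar\pi(y))$ by $\beta/H^2$ and **fail**. Otherwise, if $\hat\Delta(\nu,\bar\pi(z))<-2\beta$, lower $q(z,\bar\pi(z))$ by $\beta/H^2$ and **fail**.
> 3. If $\hat\Delta(\nu,\omega)<\hat\Delta(\nu,\omega')-(3S+3)\beta$ for some $\omega,\omega'\in\Omega(z)$, remove $\omega$ from $\Omega(z)$ and **fail**.
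> 4. Otherwise **pass**.

Lemma A.1 obtains these estimates from polynomially many episodes. Until the end of Section 6, we assume that all estimates have the stated accuracy.

**Lemma 6.1.** *At all times, every $z\in\mathcal Z_\star$ satisfies $\pi_\star(z)\in\Omega(z)$ and $q(z,\pi_\star(z))\ge V^-(z)$. At most $SA(2H^3/\beta+1)$ audits fail. If a flow $\nu$ at $z$ passes, then for all $\omega,\omega'\in\Omega(z)$,*
$$-\alpha\le\Delta(\nu,\omega)\le|\nu|u(z)+\alpha,\qquad|\Delta(\nu,\omega)-\Delta(\nu,\omega')|\le\alpha.\tag{3}$$

*Proof.* We prove the first claim by induction, together with $q(z,\omega)\ge V^{\min}(z)$ for all pairs. Both hold initially.

If step 2 lowers $q(y,\bar\pi(y))$, then $\Delta(\mu,\bar\pi(y))<-\beta$ for a flow $\mu$ at $y$ of mass at most $H^2$. The new table entry is therefore at least $Q_\theta(\mu/|\mu|,\bar\pi(y))$, computed with the old $\theta$. This is at least $V^{\min}(y)$. If $y\in\mathcal Z_\star$ and $\bar\pi(y)=\pi_\star(y)$, it is also at least $V^-(y)$, because $\theta\ge V^-$ on $\mathcal Z_\star$.

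Next, let $z\in\mathcal Z_\star$ and $\omega\ne\pi_\star(z)$. Condition (1), with its permitted violation, and the induction hypothesis give
$$Q_{V^+}(\nu,\omega)\le Q_\theta(\nu,\pi_\star(z))+\beta.\tag{4}$$
If step 3 is reached, every estimated $b(\omega,y)$ has true value at least $-3\beta$. By (2), all allowed $\omega$ then satisfy
$$Q_\theta(\nu,\omega)\le Q_{V^+}(\nu,\omega)+3S\beta.\tag{5}$$
By (4) and (5), no allowed option has a residual exceeding that of $\pi_\star(z)$ by more than $(3S+1)\beta$. So step 3 does not remove $\pi_\star(z)$. It also never empties a set. This completes the induction.

Table entries stay in $[-H,H]$, which bounds the number of failures. For a flow that passes, residuals differ by at most $(3S+5)\beta$, and that of $\bar\pi(z)$ is at least $-3\beta$. Since $(3S+8)\beta\le\alpha$, this gives the lower bound and the second inequality in (3). The upper bound follows from (5), which holds at every feature, and $Q_{V^+}(\nu,\omega)\le|\nu|V^+(z)$. ∎

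To *audit a reactive policy* $\pi$ that uses allowed options, we audit the following flows of $\pi$, for all features $z,y,z'$:

- all visits to $z$, a flow denoted by $\nu_z^\pi$;
- the first visit to $z$;
- the visits to $z'$ strictly between the first visit to $z$ and the next visit to $y$ (or termination, if $y$ is not visited afterwards).

Write $z\rightsquigarrow y$ for the event that a visit to $z$ is followed by a later visit to $y$. The next lemma says that upside, once lost, is not regained.

**Lemma 6.2 (No return).** *If $\pi$ passes its audit, then for all $z,y$,*
$$u(y)\,\mathbb P_\pi(z\rightsquigarrow y)\le\max\{u(z),0\}+\lambda^3 .$$
*If also $z\in\mathcal Z_\star$ and $\pi(z)\ne\pi_\star(z)$, then $u(y)\,\mathbb P_\pi(z\rightsquigarrow y)\le\lambda^3$.*

*Proof.* Let $\tau$ be the first visit to $z$, and let $\nu$ be its flow, so $|\nu|\le1$. The equation for $V^+$ gives
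$$u(z_t)\ge\Delta(\sigma_t,\omega_t)+\mathbb E_\pi[u(z_{t+1})\mid h_t].$$
Sum this over the visits strictly between $\tau$ and the next visit to $y$ or termination. The residuals group into $S$ audited flows, so (3) yields
$$u(y)\mathbb P_\pi(z\rightsquigarrow y)-S\alpha\le\mathbb E_\pi[u(z_{\tau+1});\tau<\infty]=Q_{V^+}(\nu,\pi(z))-Q_\theta(\nu,\pi(z)).$$

The right side is at most $|\nu|u(z)-\Delta(\nu,\pi(z))\le\max\{u(z),0\}+\alpha$. In the second case, (4) and (3) bound it by $\beta+\alpha$. Both claims follow because $(S+2)\alpha\le\lambda^3$. ∎

### 6.2 Copying trajectories

For each target feature $y$, the learner builds a policy $\pi_y$ by copying options from trajectories that lead to $y$. The set $D_y$ holds the features at which an option has been copied.

> **Algorithm 2: Committed Policy Search**
>
> Initialize $q$ and $\Omega(\cdot)$. Whenever an audit fails, return to step 1, keeping $q$ and $\Omega(\cdot)$.
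>
> 1. For every $y$, set $D_y\leftarrow\emptyset$ and $\pi_y\leftarrow\bar\pi$.
> 2. For every $y$ and $\omega\in\Omega(y)$:
>    - Let $\pi$ be $\pi_y$ with its option at $y$ replaced by $\omega$. Audit $\pi$.
>    - Estimate $\mathbb P_\pi(z\rightsquigarrow y')$ with accuracy $\lambda$, for all $z,y'$.
>    - If an estimate exceeds $2\lambda$ and $z\notin D_{y'}$, add $z$ to $D_{y'}$, set $\pi_{y'}(z)\leftarrow\pi(z)$, and begin step 2 again.
> 3. Let $Y=\{y:\hat\Delta(\nu_y^{\pi_y},\pi_y(y))>\lambda^2H+2\alpha\}$.
> 4. Set $\hat\pi(z)=\pi_y(z)$ for any $y\in Y$ with $z\in D_y$, and $\hat\pi(z)=\bar\pi(z)$ if there is none. Audit $\hat\pi$ and return it.

Step 2 begins again at most $S^2$ times between failures. By Lemma 6.1, the algorithm stops after polynomially many estimates.

We analyze the part of the run after the last failure. During it, $\theta$ and $\Omega(\cdot)$ are fixed and all audits pass. The last pass of step 2 audits each final $\pi_y$. Define
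$$W_1=\{y:u(y)\ge\lambda\}\ \subseteq\ W_2=\{y:u(y)\ge\lambda^2\}.$$
The learner knows neither set. A *core history* is a history of $\pi_\star$ whose features all lie in $W_2$.

**Lemma 6.3.** *For $y\in W_2$, the policies $\pi_y$ and $\pi_\star$ agree on $D_y\cap\mathcal Z_\star$. Moreover, let $\mathcal B$ be the event that some core history $h_t$ occurs with $z_s\notin D_{z_t}$ for some $s<t$. Then $\mathbb P_{\pi_\star}(\mathcal B)\le3S^3\lambda$.*

*Proof.* An option at $z$ is copied into $\pi_y$ only from an audited policy $\pi$ with $\mathbb P_\pi(z\rightsquigarrow y)>\lambda$. For $y\in W_2$ this gives $u(y)\mathbb P_\pi(z\rightsquigarrow y)>\lambda^3$, so Lemma 6.2 proves the first claim.

For the second, take the first history $h_t$ that witnesses $\mathcal B$, and set $y=z_{t-1}$. By minimality, $z_0,\dots,z_{t-2}\in D_y$. Let $\pi$ be $\pi_y$ with the allowed option $\pi_\star(y)$ at $y$. By the first claim, $\pi$ generates $h_t$ with the same probability as $\pi_\star$.

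Fix the triple $(y,z_s,z_t)=(y,z,y')$. The corresponding first witnesses are disjoint events contained in $z\rightsquigarrow y'$. The last pass of step 2 tested $\pi$ and did not add $z$ to $D_{y'}$, so their total probability is at most $3\lambda$. There are at most $S^3$ triples. ∎

For $y\in W_1\cap\mathcal Z_\star$, let $\nu_y^\star$ be the flow of $\pi_\star$ that marks the core histories ending at $y$. Put $\Delta_y^\star=\Delta(\nu_y^\star,\pi_\star(y))$ and $\Gamma=16H^2S^3\lambda$.

**Lemma 6.4.** *Let $y\in W_1\cap\mathcal Z_\star$. If $\pi$ passes its audit and agrees with $\pi_\star$ on $D_y\cap\mathcal Z_\star$, then*
$$|\Delta(\nu_y^\pi,\pi(y))-\Delta_y^\star|\le\Gamma .$$

*Proof.* Both flows are sums over histories, and a history counted in both has the same weight in both.

A history counted only in $\nu_y^\star$ contains an earlier feature outside $D_y$, so it witnesses $\mathcal B$. From the first witness on, the expected number of visits is at most $H$. These histories thus have mass at most $3S^3\lambda H$.

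A history counted only in $\nu_y^\pi$ is not a core history. It contains an earlier feature $z$ such that either $z\notin W_2$, or $z\in\mathcal Z_\star$ and $\pi(z)\ne\pi_\star(z)$. Since $u(y)\ge\lambda$, Lemma 6.2 gives $\mathbb P_\pi(z\rightsquigarrow y)\le2\lambda$ in either case. These histories have mass at most $2S\lambda H$.

A unit of mass changes a residual by at most $3H$. The residuals of the two flows under $\pi_\star(y)$ therefore differ by at most $15H^2S^3\lambda$. Replacing $\pi_\star(y)$ by $\pi(y)$ on the audited flow costs at most $\alpha$, by (3). ∎

### 6.3 The value of the output

We first bound $J(\pi_\star)$. Let $\psi=\min\{\theta,V^+\}$, and stop $\pi_\star$ at the first visit $\tau$ outside $W_2$, or at termination. Its remaining return is at most $V^+(z_\tau)\le\psi(z_\tau)+\lambda^2$. Hence
$$J(\pi_\star)\le\lambda^2+\mathbb E\psi(z_0)+\mathbb E_{\pi_\star}\sum_{t<\tau}\bigl(Q_\psi(\sigma_t,\omega_t)-\psi(z_t)\bigr).$$
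On $W_2$ we have $\psi=\theta$. Each summand is thus at most $u(z_t)$, and also at most $\Delta(\sigma_t,\omega_t)$. Use the first bound outside $W_1$ and the second inside it:
$$J(\pi_\star)\le\mathbb E\theta(z_0)+\lambda^2+\lambda H+\sum_{y\in W_1\cap\mathcal Z_\star}\Delta_y^\star.\tag{6}$$

For the output, telescoping gives
$$J(\hat\pi)=\mathbb E\theta(z_0)+\sum_y\Delta(\nu_y^{\hat\pi},\hat\pi(y)),\tag{7}$$
and every summand is at least $-\alpha$.

If $y\in Y$, the upper bound in (3) gives $|\nu_y^{\pi_y}|u(y)>\lambda^2H$. Thus $Y\subseteq W_2$. By Lemma 6.3, every option that step 4 takes from some $\pi_y$ at a feature of $\mathcal Z_\star$ is that of $\pi_\star$. So $\hat\pi$ agrees with $\pi_\star$ on $D_y\cap\mathcal Z_\star$ for all $y\in Y$ at once.

Now let $y\in W_1\cap\mathcal Z_\star$.

- If $y\in Y$, Lemma 6.4 applied to $\hat\pi$ shows that its summand in (7) is at least $\Delta_y^\star-\Gamma$.
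- If $y\notin Y$, Lemma 6.4 applied to $\pi_y$ gives $\Delta_y^\star\le\lambda^2H+3\alpha+\Gamma$.

Subtracting (7) from (6), we obtain
$$J(\pi_\star)-J(\hat\pi)\le\lambda^2+\lambda H+S(\lambda^2H+4\alpha+\Gamma)\le21S^4H^2\lambda=\varepsilon .$$

Finally, let $K$ be the polynomial bound on the number of estimates. Compute each from fresh episodes with failure probability $\delta/K$, using Lemma A.1 for residuals and Hoeffding's inequality for probabilities. Halt if more than $K$ estimates are requested. A union bound completes the proof. ∎

## 7 Related work

Rewirings, rewire-robustness, quasi-Markov environments and commitment within a feature are taken from Eberhard et al. (2026). Theorem 3.3(a) shows that their convergence theorem has no polynomial finite-sample counterpart, for any algorithm. Dong et al. (2019) prove polynomial regret bounds for exactly or approximately $q_\star$-realizable aggregation. Their rates are far better than ours, but our class allows optimal values to vary widely within a feature at no cost in final accuracy.

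Combination locks are a standard source of lower bounds under partial observability (Krishnamurthy et al., 2016). Krishnamurthy et al. (2025) and Li (2026) prove exponential lower bounds for policy learning even with stronger access to the environment, using exponentially many observations. Our locks must in addition retain their optimal policy under every rewiring. The spot checks in Section 4.2 are the classical polynomial test for equality (Kushilevitz and Nisan, 1997).

The functions $V^\pm$ are analogous to the interval values of bounded-parameter MDPs (Givan et al., 2000). Tian et al. (2021) and Appel and Kosoy (2025) learn against adversarially chosen transitions, but compete with the maximin value. As noted in Section 5, that value can be far below the optimum of the actual environment.

Our audits borrow the decreasing optimistic table of Delayed Q-learning (Strehl et al., 2006) and the use of average Bellman residuals from Jiang et al. (2017). Keeping one policy per target resembles the policy covers of Du et al. (2019). Lemma 6.2 is what lets the learner move beyond the worst-case value.

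## 8 Conclusion

Rewire-robustness makes an optimal reactive policy identifiable in the limit, but in the worst case it saves almost nothing over exhaustive search. Efficient learning becomes possible when one policy stays optimal against both rewirings and competitors that have memory. Neither kind of memory can be dropped from this condition.

Two quantitative questions remain. For layered rewire-robust environments, our lower bound is quasi-polynomial, and we do not know whether the true complexity is quasi-polynomial or exponential. For strongly rewire-robust environments, our polynomial has high degree, and the optimal rate is open.

## Appendix A: Technical lemma

**Lemma A.1.** *Let $|\theta|\le H$, and let $\nu$ be a flow of a reactive policy $\pi$. Each of $\Delta(\nu,\omega)$ and $b(\omega,y)$ can be estimated with accuracy $\beta$ and failure probability $\delta'$ from $O(H^7\beta^{-2}\log(2/\delta'))$ episodes.*

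*Proof.* Follow $\pi$, and at the start of visit $t$ stop doing so with probability $1/(t+2)$. Independently of the environment, this selects index $t$ with probability $p_t=1/((t+1)(t+2))$.

If the selected visit does not occur or is not marked, output $0$. Otherwise play $\omega$, follow $\bar\pi$ to termination, and compute the temporal differences $\rho_s+\theta(z_{s+1})-\theta(z_s)$. For $\Delta(\nu,\omega)$, output the term $s=t$ divided by $p_t$. For $b(\omega,y)$, output the sum of the terms with $s>t$ and $z_s=y$, divided by $p_t$. Both outputs are unbiased.

After any history, Markov's inequality and Assumption 3.1 show that the number $N$ of remaining steps satisfies $\mathbb P(N>2Hj)\le2^{-j}$ for all integers $j\ge0$. Before division by $p_t$, the output is at most $3HN$ in absolute value. Its second moment after division is therefore at most
$$\sum_{t\ge0}(t+1)(t+2)\,2^{-\lfloor t/(2H)\rfloor}\,O(H^4)=O(H^7).$$

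For a variable of variance $s^2$, the median-of-means estimator attains accuracy $\beta$ with probability $1-\delta'$ from $O((1+s^2/\beta^2)\log(2/\delta'))$ samples (Lugosi and Mendelson, 2019). This proves the lemma. ∎
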